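# A short pathwise convergence proof for the mini-batch negative momentum proximal SVRG method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cui, He, Cao, and Yang proved a sublinear convergence bound for a proximal stochastic variance reduced gradient method with negative momentum on nonconvex composite problems. We give a short proof of their theorem, with the same assumptions, step sizes, output rule, and constant. The proof combines one subgradient inequality, taken at the new iterate, with a bound on the gradient error by the distance traveled during the epoch. It needs no Lyapunov function, no comparison with the objective value at a virtual iterate, no Young inequality, and no variance calculation. It also shows that the bound holds for every sequence of mini-batches, and not only in expectation.

**Keywords:** variance reduction; negative momentum; proximal operator; nonconvex optimization; pathwise convergence

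**Mathematics Subject Classification:** 65K05, 90C26, 90C30

## 1. Introduction

Many learning tasks lead to the regularized finite-sum problem

$$\min_{x\in\mathbb{R}^d} P(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1.1}$$

in which the smooth losses $f_i$ need not be convex and the convex regularizer $h$ need not be smooth. Proximal stochastic methods repeat the step

$$x_{k+1}=\operatorname{prox}_{\eta h}(x_k-\eta v_k),$$

where $v_k$ estimates $\nabla f(x_k)$. Ghadimi et al. [1] analyzed plain mini-batch estimates. Johnson and Zhang [2] introduced the stochastic variance reduced gradient (SVRG) estimate, which corrects the sampled gradient with a full gradient stored at a snapshot, and Xiao and Zhang [3] gave its proximal version.

Building on the negative momentum of Allen-Zhu [4] and He et al. [5], Cui et al. [6] proposed the mini-batch negative momentum proximal SVRG (MNMPSVRG) method. Their main result [6, Theorem 4.1] is an $O(1/T)$ bound on the expected squared gradient mapping after $T$ steps. Its proof follows Reddi et al. [7]. A three-point inequality is applied to the actual iterate and to a virtual full-gradient iterate. The mean square error is then absorbed into a Lyapunov function, whose coefficients solve a backward recursion.

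Simpler analyses are known for related methods. The simplest we know for nonconvex proximal SVRG is that of Li and Li [8, 9]. It removes the Lyapunov function, but keeps the virtual iterate, Young's inequality, and the variance bound. Zhang and Xiao [10] worked with the computed steps and passed to the true gradient mapping by adding the estimation error. Xu et al. [11], who allowed $h$ to be nonconvex, measured stationarity by a subgradient at the new iterate and expanded its squared norm. They summed one descent inequality to control the steps and a second one to control that subgradient. None of these papers treats the MNMPSVRG estimate. Table 1 compares the closest arguments with ours.

**Table 1.** Tools used in the convergence proofs.

| Analysis | Lyapunov recursion | Objective at a virtual iterate | Young's inequality | Second-moment bound over the sampling |
|---|---|---|---|---|
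| Cui et al. [6], Reddi et al. [7] | yes | yes | yes | yes |
| Li and Li [8, 9] | no | yes | yes | yes |
| Xu et al. [11] | no | no | yes | yes |
| This paper | no | no | no | no |

Several of our ingredients are known. The subgradient at the new iterate and the expansion of its squared norm appear in [11], and the same expansion is standard for smooth problems [12]. Bounding a stale-gradient error by the intervening steps is familiar from incremental aggregated gradient methods [13]. Malinovsky et al. [14] obtained deterministic guarantees for cyclic SVRG when $h=0$. Our contributions are the following.

(1). We use a single subgradient at the new iterate both to obtain descent and to bound the gradient mapping. Because $h$ is convex, a positive multiple of the squared step is left over, and one summation completes the proof.

(2). We compare $v_k$ with $\nabla f(x_{k+1})$ instead of $\nabla f(x_k)$. The triangle inequality then handles the step, the momentum bias, and the sampling error together, and the momentum parameter cancels.

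(3). We obtain the bound of [6] for every sequence of mini-batches. The same inequalities also allow step sizes of order $1/(mL)$, where $m$ is the epoch length, whereas [6] requires $\eta<1/(m^2L)$.

Section 2 fixes the setting, and Section 3 recalls the algorithm. The proof is in Section 4, and Section 5 contains closing remarks.

## 2. Notations and preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $x^*$ for a minimizer of (1.1). The assumptions, including the definition of $L$, are those of [6].

**Assumption 2.1.** *Each $f_i$ is differentiable, and $\nabla f_i$ is $L_i$-Lipschitz with $L_i>0$. We put $L=\sum_{i=1}^nL_i$.*

Thus every combination $\sum_i\alpha_if_i$ with $|\alpha_i|\le1$ has an $L$-Lipschitz gradient. In particular, this holds for $f$. Smaller choices of $L$, such as $\max_iL_i$, are covered in Remark 4.1.

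**Assumption 2.2.** *The function $h:\mathbb{R}^d\to\mathbb{R}\cup\{+\infty\}$ is proper, lower semicontinuous, and convex.*

As usual, $\xi\in\partial h(x)$ means that $h(z)\ge h(x)+\langle\xi,z-x\rangle$ for all $z$.

**Definition 2.1.** *For $\eta>0$, the proximal operator and the gradient mapping are*

$$\operatorname{prox}_{\eta h}(z)=\underset{p}{\operatorname{argmin}}\Big\{h(p)+\frac1{2\eta}\|p-z\|^2\Big\},\qquad \mathcal G_\eta(x)=\frac{x-\operatorname{prox}_{\eta h}(x-\eta\nabla f(x))}{\eta}.$$

The minus sign before the quadratic term in the definition printed in [6] is a misprint.

We use three textbook facts [15, Theorems 6.39 and 6.42, Lemma 5.7]:

$$p=\operatorname{prox}_{\eta h}(z)\iff (z-p)/\eta\in\partial h(p), \tag{2.1}$$

$$\|\operatorname{prox}_{\eta h}(z)-\operatorname{prox}_{\eta h}(z')\|\le\|z-z'\|, \tag{2.2}$$

$$f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle-\frac L2\|z-x\|^2. \tag{2.3}$$

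The last one is the descent lemma applied to $-f$.

## 3. The description of the MNMPSVRG algorithm

We number the iterates consecutively, so that the point $x_t^{s+1}$ of [6] is our $x_{sm+t}$. For a mini-batch $I$ of size $b$, let $f_I=\frac1b\sum_{i\in I}f_i$.

**Algorithm 1** MNMPSVRG [6].

**Input:** initial point $x_0$, momentum parameter $\theta\in(0,1)$, step size $\eta>0$, mini-batch size $b$, epoch length $m$, and $T=Sm$.

For $s=0,\dots,S-1$, set $\tilde x=x_{sm}$ and compute $\nabla f(\tilde x)$. Then, for $k=sm,\dots,sm+m-1$:

1. Draw a uniformly random subset $I_k\subset\{1,\dots,n\}$ of size $b$.
2. Set $y_k=\theta x_k+(1-\theta)\tilde x$.
3. Set $v_k=\nabla f_{I_k}(y_k)-\nabla f_{I_k}(\tilde x)+\nabla f(\tilde x)$.
4. Set $x_{k+1}=\operatorname{prox}_{\eta h}(x_k-\eta v_k)$.

**Output:** $x_a$, where $a$ is drawn independently and uniformly from $\{0,\dots,T-1\}$.

We assume $h(x_0)<\infty$, since otherwise the bound to be proved is trivial. All later iterates are proximal points, so every $P(x_k)$ is finite.

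## 4. Convergence analysis

Fix any sequence of mini-batches. Define the scaled step and the gradient error at the new iterate by

$$u_k=\frac{x_k-x_{k+1}}{\eta},\qquad e_k=\nabla f(x_{k+1})-v_k .$$

The following two lemmas hold for every $\eta>0$.

**Lemma 4.1.** *For $0\le k<T$,*

$$\frac2\eta\big(P(x_k)-P(x_{k+1})\big)\ge\|\mathcal G_\eta(x_{k+1})\|^2+(1-\eta L)\|u_k\|^2-\|e_k\|^2 .$$

*Proof.* By (2.1), the vector $\xi=u_k-v_k$ belongs to $\partial h(x_{k+1})$. Note that $\nabla f(x_{k+1})+\xi=u_k+e_k$. Adding the subgradient inequality for $\xi$ to (2.3), with $x=x_{k+1}$ and $z=x_k$, gives

$$\begin{aligned}\frac2\eta\big(P(x_k)-P(x_{k+1})\big)&\ge2\langle u_k+e_k,u_k\rangle-\eta L\|u_k\|^2\\&=\|u_k+e_k\|^2+(1-\eta L)\|u_k\|^2-\|e_k\|^2 .\end{aligned}$$

By (2.1) again, $x_{k+1}=\operatorname{prox}_{\eta h}(x_{k+1}+\eta\xi)$. Hence (2.2) yields $\|\mathcal G_\eta(x_{k+1})\|\le\|\nabla f(x_{k+1})+\xi\|=\|u_k+e_k\|$. □

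The last step is the known comparison between the gradient mapping and a subgradient; see, for example, [16].

**Lemma 4.2.** *The errors satisfy*

$$\sum_{k=0}^{T-1}\|e_k\|^2\le(\eta Lm)^2\sum_{k=0}^{T-1}\|u_k\|^2 .$$

*Proof.* Let $J$ be the set of the $m$ indices of one epoch, let $\tilde x$ be its snapshot, and let $k\in J$. The function $\varphi=f-f_{I_k}$ is a combination of the $f_i$ with coefficients in $[-1,1]$, so $\nabla\varphi$ is $L$-Lipschitz. By the definition of $v_k$,

$$e_k=\big[\nabla f(x_{k+1})-\nabla f(y_k)\big]+\big[\nabla\varphi(y_k)-\nabla\varphi(\tilde x)\big]. \tag{4.1}$$

Since $y_k$ lies on the segment from $\tilde x$ to $x_k$,

$$\begin{aligned}\|e_k\|&\le L\big(\|x_{k+1}-y_k\|+\|y_k-\tilde x\|\big)\\&\le L\big(\|x_{k+1}-x_k\|+\|x_k-\tilde x\|\big)\le\eta L\sum_{j\in J}\|u_j\| .\end{aligned} \tag{4.2}$$

The Cauchy–Schwarz inequality gives $\|e_k\|^2\le\eta^2L^2m\sum_{j\in J}\|u_j\|^2$. Sum this over $k\in J$ and then over the epochs. □

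We now prove [6, Theorem 4.1], together with its pathwise form.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold. For any $\tau>0$, put*

$$T_1=\frac{(1+\tau)\theta^2L}{4b},\qquad T_2=\frac{(1+\tau)L}{4\tau},\qquad D=\max\{4m(T_1+T_2)(1+m)+L,\ 2L\}.$$

*If $T$ is a multiple of $m$ and $0<\eta\le1/D$, then for every sequence of mini-batches,*

$$\frac1T\sum_{k=0}^{T-1}\|\mathcal G_\eta(x_k)\|^2\le\frac{2\big(P(x_0)-P(x^*)\big)}{\eta T-2\eta^2TL}. \tag{4.3}$$

*In particular, the output of Algorithm 1 satisfies*

$$\mathbb E\big[\|\mathcal G_\eta(x_a)\|^2\big]\le\frac{2\big(P(x_0)-P(x^*)\big)}{\eta T-2\eta^2TL}. \tag{4.4}$$

*Proof.* Put $c=1-\eta L-(\eta Lm)^2$. Summing Lemma 4.1 and using Lemma 4.2 and $P(x_T)\ge P(x^*)$, we obtain

$$\sum_{k=1}^{T}\|\mathcal G_\eta(x_k)\|^2+c\sum_{k=0}^{T-1}\|u_k\|^2\le\frac2\eta\big(P(x_0)-P(x^*)\big). \tag{4.5}$$

Since $4T_2>L$, we have $D>(m^2+m+1)L$. Thus $\eta Lm^2<1$ and $\eta L<1/3$, so that $0<1-2\eta L\le c\le1$.

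The first step uses the exact gradient $v_0=\nabla f(x_0)$, so $u_0=\mathcal G_\eta(x_0)$. The left side of (4.5) is therefore at least $c\sum_{k=0}^{T-1}\|\mathcal G_\eta(x_k)\|^2$, which proves (4.3). Taking expectations gives (4.4). □

The two remarks below are not needed for the theorem.

**Remark 4.1** (Smaller values of $L$). The bound (4.4) remains true if $L$ is replaced throughout by any positive number with $L^2\ge\frac1n\sum_iL_i^2$, for instance $\max_iL_i$.

Indeed, $\nabla f$ is still $L$-Lipschitz, so Lemma 4.1 is unchanged. Given the past, the second bracket in (4.1) is $\mathbb EZ-Z$, where $Z=\nabla f_{I_k}(y_k)-\nabla f_{I_k}(\tilde x)$. Convexity of the squared norm gives, conditionally,

$$\mathbb E\|Z-\mathbb EZ\|^2\le\mathbb E\|Z\|^2\le\frac1n\sum_{i=1}^n\|\nabla f_i(y_k)-\nabla f_i(\tilde x)\|^2\le L^2\|y_k-\tilde x\|^2 .$$

Hence (4.2) holds with the norm $(\mathbb E\|\cdot\|^2)^{1/2}$ in place of $\|\cdot\|$. Lemma 4.2 and (4.5) then hold in expectation, and (4.4) follows as before.

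The proof in [6] does not allow this replacement as written. Its Lemma 4.2 uses $\mathbb E\|Z\|^2\le(L^2/b)\,\mathbb E\|y_k-\tilde x\|^2$, which fails for $L=\max_iL_i$ when $b>1$, $y_k\neq\tilde x$, and every $f_i$ equals $\frac L2\|x\|^2$.

**Remark 4.2** (Larger step sizes). Inequality (4.5) holds for every $\eta>0$. If $\eta\le1/(2mL)$, then $c\ge1/4$, and the same argument gives

$$\frac1T\sum_{k=0}^{T-1}\|\mathcal G_\eta(x_k)\|^2\le\frac{8\big(P(x_0)-P(x^*)\big)}{\eta T}.$$

At $\eta=1/(2mL)$ the rate is $O(mL/T)$, while the condition $\eta\le1/D$ yields at best $O(m^2L/T)$.

The order $1/(mL)$ cannot be improved uniformly in $\theta$. Take $n=b=d=1$, $h=0$, and $f(x)=Lx^2/2$. Within an epoch $y_{k+1}=(1-\theta\eta L)y_k$, so each epoch multiplies the snapshot by

$$1-\eta L\sum_{t=0}^{m-1}(1-\theta\eta L)^t .$$

This factor tends to $1-m\eta L$ as $\theta\to0$. If $\eta>2/(mL)$ and $x_0\ne0$, the iterates therefore diverge for all sufficiently small $\theta$.

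## 5. Conclusions

The convergence theorem for the MNMPSVRG method follows from a subgradient inequality at the new iterate, a triangle inequality along the epoch, and one telescoping sum. In the step size range of [6], the guarantee does not depend on how the mini-batches are chosen. Our argument does not use the reduction of variance by large mini-batches. It therefore does not address the separate results of [7–9], in which proximal SVRG without momentum takes steps of order $1/L$.

## References

1. S. Ghadimi, G. Lan, H. Zhang, Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization, *Math. Program.*, **155** (2016), 267–305.
2. R. Johnson, T. Zhang, Accelerating stochastic gradient descent using predictive variance reduction, *Advances in Neural Information Processing Systems*, 2013, 315–323.
3. L. Xiao, T. Zhang, A proximal stochastic gradient method with progressive variance reduction, *SIAM J. Optim.*, **24** (2014), 2057–2075.
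4. Z. Allen-Zhu, Katyusha: the first direct acceleration of stochastic gradient methods, *J. Mach. Learn. Res.*, **18** (2018), 1–51.
5. L. He, J. Ye, J. E, Accelerated stochastic variance reduction for a class of convex optimization problems, *J. Optim. Theory Appl.*, **196** (2023), 810–828.
6. W. Cui, C. He, M. Cao, Y. Yang, A new mini-batch negative momentum proximal stochastic variance reduction method for nonconvex optimization, *AIMS Mathematics*, **11** (2026), 4759–4786. https://doi.org/10.3934/math.2026194
7. S. J. Reddi, S. Sra, B. Póczos, A. J. Smola, Proximal stochastic methods for nonsmooth nonconvex finite-sum optimization, *Advances in Neural Information Processing Systems*, 2016, 1145–1153.
8. Z. Li, J. Li, A simple proximal stochastic gradient method for nonsmooth nonconvex optimization, *Advances in Neural Information Processing Systems*, 2018, 5564–5574.
9. Z. Li, J. Li, Simple and optimal stochastic gradient methods for nonsmooth nonconvex optimization, *J. Mach. Learn. Res.*, **23** (2022). arXiv: 2208.10025.
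10. J. Zhang, L. Xiao, A stochastic composite gradient method with incremental variance reduction, arXiv: 1906.10186.
11. Y. Xu, R. Jin, T. Yang, Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems, arXiv: 1902.07672.
12. Z. Li, H. Bao, X. Zhang, P. Richtárik, PAGE: a simple and optimal probabilistic gradient estimator for nonconvex optimization, *Proceedings of the 38th International Conference on Machine Learning*, 2021.
13. M. Gürbüzbalaban, A. Ozdaglar, P. A. Parrilo, On the convergence rate of incremental aggregated gradient algorithms, *SIAM J. Optim.*, **27** (2017), 1035–1048.
14. G. Malinovsky, A. Sailanbayev, P. Richtárik, Random reshuffling with variance reduction: new analysis and better rates, arXiv: 2104.09342.
15. A. Beck, *First-order methods in optimization*, Philadelphia: Society for Industrial and Applied Mathematics, 2017.
16. D. Drusvyatskiy, A. S. Lewis, Error bounds, quadratic growth, and linear convergence of proximal methods, *Math. Oper. Res.*, **43** (2018), 919–948.
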